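\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\vb}{\bar v}

\title{The Heavy-Traffic Limit Law for Scheduled Traffic\\ with Cauchy-Like Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In scheduled traffic, customer $j$ is due at time $j$ and arrives at time $j+\xi_j$, the $\xi_j$'s being independent and identically distributed. For Cauchy-like tails, Araman and Glynn found a Gaussian limit with Hurst parameter $H=0$. That convergence is not functional, so it gives no approximation for a queue. We find the heavy-traffic limit law for a single-server queue with deterministic service fed by such traffic. We assume that $\Pro(\xi_0>x)-a/x$ and $\Pro(\xi_0<-x)-b/x$ are integrable at infinity, and that $a>0$ or $b>1$. Let $\rho$ be the utilization and $n=\rho/(1-\rho)$. The steady-state workload at a scheduled epoch then has mean $\gamma\log n-\frac{3}{2\theta}\log\log n$, plus a bounded periodic term, plus $o(1)$, with explicit $\gamma$ and $\theta$. Its fluctuations are Gaussian, of order $\sqrt{\log n}$, and come from one explicit count of late and early customers. Once this count is removed, the centered workload is tight. Up to a periodic modulation, its asymptotic law is a Gumbel law randomly shifted by a critical Poisson multiplicative chaos. These results follow from a limit theorem for the joint law of the maxima of the arrival process over several time intervals.
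\end{abstract}

\section{Introduction}

When customers come by appointment, a natural model lets customer $j$ be due at time $j$ and arrive at time $j+\xi_j$, where the perturbations $\xi_j$ are independent and identically distributed (iid) random variables (rvs). This model, known as scheduled traffic, goes back to \citet{Winsten59}. If the service times are iid and nondegenerate, their variability dominates that of the arrivals in heavy traffic. The effect of the schedule is therefore best seen in the $S/D/1$ queue, in which service is deterministic.

Two regimes of this queue are understood. When the perturbations have a Pareto-like tail with exponent in $(0,1)$, \citet{AG12} proved a functional central limit theorem whose limit is a fractional Brownian motion (fBM) with Hurst parameter $H<1/2$. A heavy-traffic limit for the workload follows by continuous mapping. When the exponent exceeds one, \citet{ACGX22} showed that the workload is far smaller than under renewal traffic, and analyzed it through large deviations of Bernoulli sums.

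Cauchy-like tails separate these regimes. \citet{AG23} showed that the counting process then has Gaussian fluctuations of order $\sqrt{\log n}$ on the time scale $n$, and interpreted the limit as an fBM with $H=0$. They also noted that the convergence holds only for the finite-dimensional distributions. The workload is a supremum of the counting process, so their theorem leaves the behavior of the queue open.

In this paper we determine that behavior, under a second-order condition on the tails and a nondegeneracy condition that holds whenever the lateness has a Cauchy-like tail; see (\ref{A1}) and (\ref{A2}). Theorem~\ref{th:max} gives the asymptotic joint law of the maxima of the centered counting process, with no rescaling of its values. Theorem~\ref{th:queue} gives the asymptotic law of the steady-state workload, a central limit theorem, and the mean workload up to $o(1)$. The growth rate of the workload is not the one that a Gaussian approximation predicts.

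The reason is that the counting process is a logarithmically correlated field with Poissonian tails. Log-correlated Gaussian fields were proposed as fBMs with $H=0$ by \citet{FKS16} and \citet{NR18}. A $\log\log$ correction and a randomly shifted Gumbel law are known for the maximum of branching Brownian motion \citep{Bramson83,LS87}, of branching random walks \citep{Aidekon13}, of Gaussian log-correlated fields \citep{Madaule15,BDZ16,DRZ17}, and of the circular $\beta$-ensemble field \citep{PZ22}. These results use either exact branching or a Gaussian approximation that remains valid at the height of the maximum. Scheduled traffic has neither.

For the models closest to ours, the results that we know of concern the leading order. \citet{BF05} found the possible growth rates of the number of random arcs covering a point in the Dvoretzky covering. For one-sided perturbations, our constant $v$ corresponds to an endpoint of their spectrum. \citet{CZ20} found the leading order of the maximum of a Poissonian field arising from random permutations, and \citet{HP18} did so for the counting function of the Sine$_\beta$ process. A log-correlated field also appears in the work of \citet{BS26} on Gaussian perturbations of the planar lattice.

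Our proof borrows the two-level barrier of \citet{Aidekon13}. From \citet{BDZ16} and \citet{Madaule15} it takes the passage from sharp tail asymptotics to a limit law. What makes these ideas apply here is that we count, for each dyadic block, the customers whose displacement spans that block and its two neighbors. These counts are indexed by a tree. A comparison lemma transfers estimates from a branching Poisson walk to them with only multiplicative errors.

\section{Description of Main Results}\label{sec:results}

Let $(\xi_j:j\in\Z)$ be iid. We suppose that, for some $a,b\ge0$,
\begin{equation}\label{A1}
\int_1^\infty\Big(\Big|\Pro(\xi_0>x)-\frac ax\Big|+\Big|\Pro(\xi_0<-x)-\frac bx\Big|\Big)\,dx<\infty,
\end{equation}
and that
\begin{equation}\label{A2}
a>0\quad\text{or}\quad b>1.
\end{equation}
No density is required. By monotonicity, (\ref{A1}) implies that $x\Pro(\xi_0>x)\to a$ and $x\Pro(\xi_0<-x)\to b$. The standard Cauchy law satisfies both conditions with $a=b=1/\pi$. Positive perturbations with $\Pro(\xi_0>x)=a/x+O(x^{-1-\epsilon})$, where $a,\epsilon>0$, satisfy them with $b=0$.

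Put $\psi(\lambda)=a(e^\lambda-1)+b(e^{-\lambda}-1)$. On $[0,\infty)$, the function $\lambda\psi'(\lambda)-\psi(\lambda)$ increases from $0$ to $\infty$ if $a>0$, and from $0$ to $b$ if $a=0$. So (\ref{A2}) is exactly the condition under which
\[
\theta\psi'(\theta)-\psi(\theta)=1
\]
has a root $\theta>0$. The root is unique. For real $n\ge3$, set
\[
v=\psi'(\theta),\qquad \vb=v\log 2,\qquad \gamma=v-a+b,\qquad m_n=v\log n-\frac{3}{2\theta}\log\log n .
\]
Note that $\gamma=\psi'(\theta)-\psi'(0)>0$.

Since a queue depends on past arrivals, we count backwards from time $0$. Put
\[
A(t)=\sum_jI(j+\xi_j\in[-t,0]),\qquad t\ge0 .
\]
The forward count is obtained by replacing $\xi_0$ with $-\xi_0$, which interchanges $a$ and $b$. Also put
\[
R_n=\sum_{j\le0}I(j+\xi_j>0,\ |\xi_j|\le n)-\sum_{j>0}I(j+\xi_j\le0,\ |\xi_j|\le n).
\]
This is the number of late customers at time $0$ less the number of early ones, among those whose perturbation is at most $n$ in absolute value.

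We next describe the random measure that appears in the limit. Let $\cP$ be a Poisson process of signed intervals $[u,u+\ell)$. Those of sign $+1$ have intensity $a\ell^{-2}\,du\,d\ell$, and those of sign $-1$ have intensity $b\ell^{-2}\,du\,d\ell$. Writing $\sigma(\Delta)$ for the sign and $|\Delta|$ for the length of $\Delta\in\cP$, put
\[
\omega_k(t)=\sum_{2^{-k}<|\Delta|\le1}\sigma(\Delta)I(t\in\Delta),\qquad
\zeta(t)=\sum_{|\Delta|>1}\sigma(\Delta)\big(I(t\in\Delta)-I(0\in\Delta)\big),
\]
and
\[
U_k(t)=\vb k-\omega_k(t),\qquad Z_k(dt)=2^k\,U_k(t)\,e^{-\theta U_k(t)}\,dt
\]
for integers $k\ge0$. Thus $Z_k$ is the derivative martingale, at the critical parameter, of a compound Poisson cascade of the kind introduced by \citet{BM02}.

\begin{proposition}\label{pr:Z}
Suppose that (\ref{A2}) holds. Almost surely, $U_k\to\infty$ uniformly on compact sets, and $Z_k$ converges vaguely to a locally finite nonnegative measure $Z$. For each fixed $t$, $Z(\{t\})=0$ a.s.
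\end{proposition}

We call $Z$ the critical Poisson chaos, and put $\cZ(dt)=e^{\theta\zeta(t)}Z(dt)$. The law of $\cZ$ depends only on $a$ and $b$.

\begin{theorem}\label{th:max}
Suppose that (\ref{A1}) and (\ref{A2}) hold. There is a nonincreasing function $h:\R\to(0,\infty)$, depending only on the law of $\xi_0$ and satisfying $h(x+1)=e^{-\theta}h(x)$, for which the following is true. Let $\beta\ge0$ and $0=\tau_0<\tau_1<\dots<\tau_q\le\infty$, with $\tau_q<\infty$ if $\beta=0$. Put
\[
M_{n,i}=R_n+\sup_{\tau_{i-1}n\le t<\tau_in}\big(A(t)-t-\beta t/n\big),\qquad 1\le i\le q .
\]
\begin{itemize}
\item[$i.)$] There are $c,C>0$ such that $\Pro(|M_{n,i}-m_n|>y)\le Ce^{-cy}$ for all $y\ge0$, all $i$ and all large $n$.
\item[$ii.)$] As $n\to\infty$, uniformly in $(x_1,\dots,x_q)\in\R^q$,
\[
\Pro(M_{n,i}\le x_i,\ 1\le i\le q)-\e\exp\Big(-e^{\theta m_n}\sum_{i=1}^q\int_{\tau_{i-1}}^{\tau_i}h(x_i+\beta t)\,\cZ(dt)\Big)\to0 .
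\]
\item[$iii.)$] Each of the rvs $\int_{\tau_{i-1}}^{\tau_i}e^{-\theta\beta t}\cZ(dt)$ is a.s.\ positive and finite.
\end{itemize}
\end{theorem}

The function $h(x)$ is $e^{-\theta x}$ times a function of period one that is bounded away from $0$ and $\infty$. The periodic factor enters because $A$ is integer-valued. To read the theorem, take $\beta=0$ and $q=1$. On each coset of $\Z$, the approximating distribution function is then that of a Gumbel rv of scale $1/\theta$, shifted by $m_n+\theta^{-1}\log\cZ([0,\tau_1])$ and by a constant.

We now turn to the queue. Each customer brings one unit of work, and the server works at rate $1/\rho$, where $\rho<1$. The steady-state workload at a scheduled epoch is
\[
W_\rho=\sup_{t\ge0}\big(A(t)-t/\rho\big).
\]

\begin{theorem}\label{th:queue}
Suppose that (\ref{A1}) and (\ref{A2}) hold, and put $n=\rho/(1-\rho)$. As $\rho\nearrow1$:
\begin{itemize}
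\item[$i.)$] The rvs $W_\rho+R_n-m_n$ are tight, and
\[
\sup_{x\in\R}\Big|\Pro(W_\rho+R_n\le x)-\e\exp\Big(-e^{\theta m_n}\int_0^\infty h(x+t)\,\cZ(dt)\Big)\Big|\to0 .
\]
\item[$ii.)$] $(W_\rho-\gamma\log n)/\sqrt{(a+b)\log n}\Rightarrow\mathcal N(0,1)$.
\item[$iii.)$] There is a continuous function $\Psi$ with $\Psi(x+1)=\Psi(x)$, depending only on the law of $\xi_0$, such that
\[
\e W_\rho=\gamma\log n-\frac3{2\theta}\log\log n+\Psi(m_n)+o(1).
\]
\end{itemize}
\end{theorem}

For example, suppose that $\Pro(\xi_0>x)=1/x$ for $x\ge1$. Then $\theta=1$ and $v=e$, so that
\[
\e W_\rho=(e-1)\log\frac1{1-\rho}-\frac32\log\log\frac1{1-\rho}+O(1).
\]
The Gaussian approximation amounts to replacing $\psi$ by its second-order Taylor polynomial, and would give $\sqrt2$ in place of $e-1$. The Gaussian limit of \citet{AG23} is, at each positive time, the sum of a common normal rv and an independent one attached to that time. The common term corresponds to $-R_n$, and it is the source of part $ii.)$.

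We do not treat the case $a=0$, $b\le1$, in which $\theta$ does not exist. Nor do we treat tails that are asymptotic to $a/x$ and $b/x$ but violate (\ref{A1}). The function $h$ is constructed as a limit, and we have no closed form for it.

\section{Proof of Main Results}\label{sec:proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the law of $\xi_0$ and on fixed parameters such as $\beta$ and the $\tau_i$'s.

\subsection{Scheduled Traffic as a System of Intervals}

Relabel $\xi_{-j}$ as $\xi_j$, so that $A(t)=\sum_jI(j-\xi_j\in[0,t])$. Put
\[
g_j(t)=I(j-\xi_j\le t)-I(j\le t).
\]
If $\xi_j>0$, then $g_j$ is the indicator of $\Delta_j=[j-\xi_j,j)$, and we give $\Delta_j$ the sign $+1$. If $\xi_j<0$, then $-g_j$ is the indicator of $\Delta_j=[j,j-\xi_j)$, and we give it the sign $-1$. We call $j$ the site of $\Delta_j$. Since $R_r=\sum_{|\xi_j|\le r}g_j(0-)$, we have
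\begin{equation}\label{eq:rep}
A(t)-t+R_r=X_r(t)+\sum_{|\xi_j|>r}\big(g_j(t)-g_j(0-)\big),
\end{equation}
where
\[
X_r(t)=1+\lfloor t\rfloor-t+\sum_{|\xi_j|\le r}g_j(t).
\]
We call this the \emph{truncated system}. The \emph{conditioned system} is defined in the same way from iid perturbations having the law of $\xi_0$ given $|\xi_0|\le r$. Most of our work goes into the following tail estimate. Put $\phi(y)=(1+y)e^{-\theta y}$.

\begin{proposition}\label{pr:tail}
Suppose that (\ref{A1}) and (\ref{A2}) hold. There is a nonincreasing $h:\R\to(0,\infty)$, with $h(x+1)=e^{-\theta}h(x)$, such that the following hold in both systems and for each $w>0$. Here $J$ ranges over the intervals of length $wr$.
\begin{itemize}
\item[$i.)$] $\Pro(\sup_JX_r>m_r+y)\le C_w\,\phi(y)$ for all $y\ge0$ and all large $r$.
\item[$ii.)$] $\displaystyle\lim_{Y\to\infty}\limsup_{r\to\infty}\ \sup_{J}\sup_{Y\le y\le Y+1}\Big|\frac{\Pro(\sup_JX_r>m_r+y)}{w\,y\,e^{\theta m_r}h(m_r+y)}-1\Big|=0$.
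\end{itemize}
\end{proposition}

We record three elementary estimates. First, for the original intervals and for those of either system, and for $\ell\ge0$ and $M\ge1$,
\begin{equation}\label{eq:window}
\e\,\#\{j:|\Delta_j|\ge\ell,\ \Delta_j\text{ has an endpoint in }[u,u+M]\}\le\frac{CM}{1+\ell}.
\end{equation}
Indeed, each of the two endpoints contributes at most $(M+1)\Pro(|\Delta_0|\ge\ell)$.

Next, put $T=\lfloor\log_2r\rfloor$. For integers $u$ and $\ell\ge1$, let $\lambda_r^\pm(\ell)$ be the expected number of intervals of sign $\pm1$ that contain $[u,u+\ell)$. In the truncated system, $\lambda_r^+(\ell)=\sum_{l\ge\ell}\Pro(l\le\xi_0\le r)$. In the conditioned system, this is multiplied by $1+O(1/r)$. By (\ref{A1}) and monotonicity, $\sum_{l\ge1}|\Pro(\xi_0\ge l)-a/l|<\infty$. Also $r\Pro(\xi_0>r)\to a$. It follows that
\begin{equation}\label{eq:rates}
\sum_{u=0}^{T-1}\big|\lambda_r^+(3\cdot2^u)-\lambda_r^+(3\cdot2^{u+1})-a\log2\big|\le C,
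\end{equation}
and that, for each fixed $\ell$,
\begin{equation}\label{eq:total}
\lambda_r^+(\ell)-a\log r\quad\text{converges as $r\to\infty$, to the same limit in both systems.}
\end{equation}
The same holds for $\lambda_r^-$, with $b$ in place of $a$.

We now define the tree. A \emph{block of depth} $i\in\{0,\dots,T\}$ is an interval $[l2^{T-i},(l+1)2^{T-i})$ with $l\in\Z$. A \emph{leaf} is a block $[t,t+1)$ of depth $T$, and we identify it with the integer $t$. Let $B_i(t)$ be the block of depth $i$ containing $t$. For a block $B$, let $3B$ be the union of $B$ and its two neighbors of the same depth, and note that $3B_{i+1}(t)\subset3B_i(t)$. Put
\[
S_i(t)=\text{the sum of the signs of the intervals that contain }3B_i(t),\qquad \Lambda(t)=\sup_{[t,t+1)}X_r .
\]
No interval of the system is longer than $r$, so $S_0(t)=0$. Given a level $x=m_r+y$, define
\begin{equation}\label{eq:gap}
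d=\vb T-m_r,\qquad D_i(t)=y+\vb i-S_i(t)-d\,I(i>T/2).
\end{equation}
We take $r$ large enough that $d\ge0$. Note that $e^{\theta d}/T^{3/2}$ is bounded away from $0$ and $\infty$, and that $D_T(t)=x-S_T(t)$.

\subsection{Comparison with a Poisson Random Walk}

Call a nonnegative function $g$ of a finite point configuration \emph{regular} if adding or removing one point multiplies it by at most $e^{4\theta}$. We write $\e_\mu$ for expectation when $\Pi$ is a Poisson process of finite intensity $\mu$.

\begin{lemma}\label{le:compare}
Let $g$ be regular and let $0\le f\le g$.
\begin{itemize}
\item[$i.)$] If $\nu$ is a finite signed measure with $\mu+\nu\ge0$, then
\begin{equation}\label{eq:expand}
\e_{\mu+\nu}f(\Pi)=e^{-\int d\nu}\sum_{m\ge0}\frac1{m!}\int\e_\mu f(\Pi+\delta_{u_1}+\dots+\delta_{u_m})\,\nu(du_1)\cdots\nu(du_m).
\end{equation}
In particular, $\e_{\mu+\nu}g$ and $\e_\mu g$ agree within a factor $e^{C\|\nu\|}$, where $\|\nu\|$ is the total variation.
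\item[$ii.)$] Let $\Pi=\Pi_0+\Pi_1+\dots+\Pi_N$ have independent terms. Suppose that, for $j\ge1$, $\Pi_j$ has one point with probability $p_j$ and is otherwise empty. Form $\Pi'$ by replacing $\Pi_1,\dots,\Pi_N$ with independent Poisson processes having the same mean measures. Put $\epsilon=\sum_jp_j^2$. Then $\e g(\Pi)$ and $\e g(\Pi')$ agree within a factor $e^{C\epsilon}$, and
\[
|\e f(\Pi)-\e f(\Pi')|\le C\epsilon\,e^{C\epsilon}\,\e g(\Pi).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Formula (\ref{eq:expand}) is the standard perturbation formula for Poisson processes; see \citet{LP17}. To obtain it, write $\e_{\mu+\nu}f=e^{-\int d(\mu+\nu)}\sum_m\frac1{m!}\int f\,d(\mu+\nu)^{\otimes m}$ and expand the powers. Regularity gives absolute convergence, and also the bound $\e_{\mu+\nu}g\le e^{C\|\nu\|}\e_\mu g$. The reverse bound follows by symmetry.

For $ii.)$, let $\Pi_j'$ be the replacement of $\Pi_j$. The laws of $\Pi_j$ and $\Pi'_j$ differ by at most $Cp_j^2$ in total variation, even when configurations of $m$ points are given the weight $e^{4\theta m}$. So, for every configuration $\pi$,
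\[
|\e f(\pi+\Pi_j)-\e f(\pi+\Pi_j')|\le Cp_j^2g(\pi)\le Cp_j^2\min\big(\e g(\pi+\Pi_j),\e g(\pi+\Pi_j')\big).
\]
Replace the $\Pi_j$'s one at a time, and apply this first with $f=g$ and then with the given $f$.
\end{proof}

The \emph{ideal walk} $(S_i)$, with law $\Pro_\circ$, has iid steps. Each step is the difference of independent Poisson rvs with means $a\log2$ and $b\log2$. Put $U_i=\vb i-S_i$, and define $D_i$ from $S_i$ as in (\ref{eq:gap}). Let $\Q$ be the law under which the two means are $ae^\theta\log2$ and $be^{-\theta}\log2$. Under $\Q$ the walk $(U_i)$ has mean zero. Because $\theta v=1+\psi(\theta)$, every event $F$ determined by the first $i$ steps satisfies
\begin{equation}\label{eq:tilt}
\Pro_\circ(F)=2^{-i}\,\e_\Q\big[e^{\theta U_i};F\big].
\end{equation}

We use the following facts about a mean zero random walk with variance $\varsigma^2\in(0,\infty)$; see \citet{Kozlov76} and Section~2 of \citet{AS14}. There is a nondecreasing $V:[0,\infty)\to(0,\infty)$ with
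\begin{equation}\label{eq:V}
V(y)/y\to1\ \text{ as }y\to\infty,\qquad \e_\Q[V(y+U_1);\,y+U_1\ge0]=V(y).
\end{equation}
The probability $\Q(\min_{l\le m}U_l\ge-y)$ is at most $C(1+y)/\sqrt m$ for all $y\ge0$ and $m\ge1$. For fixed $y$, it is asymptotic to $V(y)\sqrt{2/(\pi\varsigma^2m)}$, and conditionally on this event $U_m/(\varsigma\sqrt m)$ converges to the Rayleigh law. The steps of $(S_i)$ have span one, so Gnedenko's local limit theorem applies. So does the invariance principle for bridges of \citet{Liggett68}: conditioned on its endpoint, of order $\sqrt m$, the rescaled walk converges to a Brownian bridge.

\begin{lemma}\label{le:ballot}
\begin{itemize}
\item[$i.)$] For $0\le i<j\le T$, $s\ge0$ and $z,z'\ge-s$,
\begin{multline*}
\Q\Big(\min_{i\le l\le j}D_l\ge-s,\ D_j\in[z',z'+1)\ \Big|\ D_i=z\Big)\\
\le C\,\frac{(1+z+s)(1+z'+s)}{(j-i)^{3/2}}\,\big(1+d\,I(i\le T/2<j<3T/4)\big).
\end{multline*}
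\item[$ii.)$] There is a $\kappa\in(0,\infty)$ with the following property. For each $\eta>0$ there is a $y_0$ such that, for every $y_1>y_0$, every integer $K\ge0$, and all large $r$, with $j=T-K$,
\[
\Big|\frac{\Q(\min_{l\le j}D_l\ge-s,\ D_j=z)}{\kappa\,(y+s)(z+s)\,T^{-3/2}}-1\Big|\le\eta
\]
whenever $s\in\R$, both $y+s$ and $z+s$ lie in $[y_0,y_1]$, and $z\in y+\vb j-d+\Z$.
\end{itemize}
\end{lemma}

\begin{proof}
For $i.)$ we may assume that $j-i\ge4$. Split the steps into a first quarter, a middle half and a last quarter. In the first quarter, $U_l-U_i\ge-(z+s)$. In the last quarter, $U_l-U_j\ge-(z'+1+s)$, except that $d$ must be subtracted from the right-hand side when $i\le T/2<j<3T/4$. These two events are independent, and we bound each by the estimate following (\ref{eq:V}). Given the outer steps, the sum of the middle steps must lie in a given interval of length one. This has probability at most $C(j-i)^{-1/2}$.

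For $ii.)$, split the steps into thirds. For large $r$, the index $T/2$ falls in the middle third. The outer constraints are $U_l\ge-(y+s)$ and $U_l-U_j\ge-(z+s)$. In these two constraints only, round $y+s$ and $z+s$ up, or down, to integers $y'$ and $z'$. This gives an upper, or a lower, bound. The outer constraints then have probability asymptotic to a constant times $V(y')\hat V(z')/T$, where $\hat V$ is the function $V$ of the walk $(-U_i)$. Given these constraints, the two outer displacements divided by $\sqrt T$ converge to independent scaled Rayleigh rvs.

The middle third must join two points that differ from these displacements by $O(\log T)$, while staying above a barrier of size $O(\log T)$. Its conditional probability, multiplied by $\sqrt T$, is bounded. By the local limit theorem and the invariance principle for bridges, it converges to a transition density of Brownian motion killed at $0$, uniformly on compact subsets of $(0,\infty)^2$. Hence each bound is asymptotic to $\kappa V(y')\hat V(z')T^{-3/2}$, with $\kappa\in(0,\infty)$ independent of $y'$, $z'$ and $K$. Only finitely many pairs $(y',z')$ occur, and (\ref{eq:V}) finishes the proof.
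\end{proof}

We now compare the tree with the ideal walk. For one leaf $t$, the \emph{variables} are $D_0(t),\dots,D_T(t)$ and $\Lambda(t)$. Under $\Pro_\circ$ they are built from the ideal walk, with $\Lambda(t)=S_T(t)+1$. Thus $\Lambda(t)-x=1-D_T(t)$ under $\Pro_\circ$.

For two leaves with $1\le|t-t'|\le wr+2$, the \emph{branching depth} is $i=(T-\lfloor\log_2|t-t'|\rfloor)^+$. The variables are those of $t$, together with $D_i(t'),\dots,D_T(t')$ and $\Lambda(t')$. Under $\Pro_\circ$ they are built from two ideal walks that agree up to step $i$ and have independent steps afterwards.

\begin{lemma}\label{le:transfer}
Let $F$ be an event defined by upper and lower bounds on individual variables of one leaf, or of two leaves. Let $F^s$ be the event obtained by relaxing each bound by $s$. Then the sums
\[
\sum_{s=0}^\infty e^{-4\theta s}\,\Pro(F^s)\qquad\text{and}\qquad\sum_{s=0}^\infty e^{-4\theta s}\,\Pro_\circ(F^s)
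\]
agree within a constant factor that depends only on $w$ and the law of $\xi_0$. In particular, $\Pro(F)$ is at most a constant times the second sum.
\end{lemma}

\begin{proof}
Consider first one leaf. Only intervals that meet it matter. If such an interval contains $3B_T(t)$, mark it with its sign and with the least $l$ for which it contains $3B_l(t)$. Otherwise call it \emph{exceptional}, and let its mark be the signed interval itself. The variables are functions of the configuration of marks, and one mark changes each of them by at most one. So $g=\sum_se^{-4\theta s}I(F^s)$ is regular.

Site $j$ produces a mark with probability $p_j\le C/(1+|j-t|)$, so $\sum_jp_j^2\le C$. An exceptional interval has an endpoint within distance $2$ of $t$, so their expected number is bounded, by (\ref{eq:window}). Together with (\ref{eq:rates}), this shows that the mean measure of the marks is within bounded total variation of that of the ideal walk. Both parts of Lemma~\ref{le:compare} now give the claim.

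For two leaves with branching depth $i$, sort the intervals that meet one of them into four classes:
\begin{itemize}
\item[(a)] those that contain both $3B_i(t)$ and $3B_i(t')$;
\item[(b)] those that contain $3B_T(t)$, do not contain $3B_i(t)$, and miss the leaf $t'$;
\item[(c)] those as in (b), with $t$ and $t'$ interchanged;
\item[(d)] all others, which we call exceptional and mark by themselves.
\end{itemize}
In the first three classes, the mark consists of the class, the sign, and the least depth $l$ as above, taken for $t$ in (a) and (b) and for $t'$ in (c). The variables are again functions of the marks. An exceptional interval either has an endpoint within distance $2$ of $t$ or $t'$, or has length at least $2^{T-i}$ and an endpoint within distance $C2^{T-i}$ of $t$. By (\ref{eq:window}), their expected number is bounded. The rest of the argument is unchanged.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:tail}}

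In this subsection, constants may depend on $w$. Throughout, $x=m_r+y$ with $y\ge0$, and sums over leaves and blocks are over those that meet $J$. There are at most $C2^i$ such blocks of depth $i$. For integers $s\ge0$, put
\[
G_t^s=\Big\{\min_{i\le T}D_i(t)\ge-s,\ \Lambda(t)>x-s\Big\}.
\]

\medskip\noindent\emph{Step 1: one leaf.} Under $\Pro_\circ$ we have $U_T=D_T+d-y$, and $D_T<1+s$ on $G_t^s$. So (\ref{eq:tilt}) and Lemma~\ref{le:ballot} $i.)$ give $\Pro_\circ(G_t^s)\le C(1+s)^2e^{\theta s}\phi(y)/r$. By Lemma~\ref{le:transfer},
\begin{equation}\label{eq:one}
\Pro(G_t^s)\le Ce^{2\theta s}\phi(y)/r .
\end{equation}
Splitting the walk at step $T-K$ and applying Lemma~\ref{le:ballot} $i.)$ to both parts, we find in the same way that, for $1\le K\le T/4$,
\begin{equation}\label{eq:low}
\Pro\big(G_t^s,\ D_{T-K}(t)<K^{1/4}\big)\le C_s\,(K^{1/4})^3K^{-3/2}\phi(y)/r=C_sK^{-3/4}\phi(y)/r .
\end{equation}
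Here and in Step~2, relaxing an event by $s'$ multiplies our bound for its $\Pro_\circ$-probability by at most $Ce^{2\theta s'}$. The bound therefore passes through Lemma~\ref{le:transfer} with only a change of constant.

For a lower bound, use Lemma~\ref{le:ballot} $ii.)$ with $K=0$, $z\in[0,1)$ and a fixed large $s$. This gives $\Pro_\circ(G_t^s)\ge c\phi(y)/r$ for all large $r$, uniformly for $y$ in a bounded set, with $c$ independent of that set. By Lemma~\ref{le:transfer}, $\sum_se^{-4\theta s}\Pro(G_t^s)\ge c\phi(y)/r$. In view of (\ref{eq:one}), there is a fixed $s_0$ such that, in the same range,
\begin{equation}\label{eq:lower}
\Pro(G_t^{s_0})\ge c\phi(y)/r .
\end{equation}

\medskip\noindent\emph{Step 2: the barrier.} We claim that, for integers $L\ge0$,
\begin{equation}\label{eq:barrier}
\Pro\Big(\Lambda(t)>x\text{ and }\min_{i\le T}D_i(t)<-L\text{ for some leaf }t\text{ meeting }J\Big)\le Ce^{-cL}\phi(y).
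\end{equation}
The argument follows \citet{Aidekon13}. Suppose that the minimum lies in $[-l-1,-l)$, where $l\ge L$, and is attained at depth $i\ge1$. Put $k_l=e^{\theta l/2}$ and $d_i=1+d\,I(T/2<i<3T/4)$.

The event $\{\min_{j\le i}D_j(t)\ge-l-1,\ D_i(t)<-l\}$ depends on $t$ only through $B_i(t)$. By (\ref{eq:tilt}) and Lemmas~\ref{le:ballot} and~\ref{le:transfer}, the sum of its probabilities over the blocks of depth $i$ is at most
\[
C(1+l)e^{-\theta l}\phi(y)\times\begin{cases}i^{-3/2},&i\le T/2,\\ d_i,&i>T/2.\end{cases}
\]
We use this bound for $i\le T/2$ and for $i>\max(T/2,T-k_l)$. If the second range contains an $i<3T/4$, then $k_l>T/4$, and so $d\le C(1+l)$. Hence these two ranges contribute at most $C(1+l)^2e^{-\theta l/2}\phi(y)$.

For $T/2<i\le T-k_l$, we sum over leaves and split the walk at step $i$. This gives
\[
\sum_t\Pro\Big(\min_{j\le T}D_j(t)\ge-l-1,\ D_i(t)<-l,\ \Lambda(t)>x\Big)\le C(1+l)^2\phi(y)\,d_i\,(T-i)^{-3/2}.
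\]
This range is empty unless $k_l\le T$. The sum of $d_i(T-i)^{-3/2}$ over it is therefore at most $C(k_l^{-1/2}+dT^{-1/2})\le Ck_l^{-1/4}$. Summing over $l\ge L$ proves (\ref{eq:barrier}).

Part $i.)$ of the proposition follows from (\ref{eq:barrier}) with $L=0$ and (\ref{eq:one}) with $s=0$.

\medskip\noindent\emph{Step 3: two leaves.} We claim that, for $u\ge0$,
\begin{equation}\label{eq:pairs}
\sum_{|t-t'|\ge2^u}\Pro(G_t^s\cap G_{t'}^s)\le C_s\,\phi(y)\big((1+y)^{-1/3}+(1+u)^{-1}\big).
\end{equation}
Let $i$ be the branching depth, and drop the constraints on $D_j(t')$ for $j<i$. Under $\Pro_\circ$, and given $D_i=z\ge-s$, each of the two independent continuations meets its constraints with probability at most
\[
C2^{i-T}e^{\theta(s-z)}(1+s)(1+z+s)\times\begin{cases}1,&i\le T/2,\\ (T-i+1)^{-3/2},&i>T/2.\end{cases}
\]
This is again (\ref{eq:tilt}) and Lemma~\ref{le:ballot} $i.)$. In the first case, $e^{\theta d}$ cancels $(T-i)^{-3/2}$. For the common part of the walk,
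\[
\e_\Q\Big[e^{-\theta D_i}(1+D_i+s)^2;\ \min_{j\le i}D_j\ge-s\Big]\le Ce^{\theta s}\min\big(1,(1+y+s)\,d_i\,i^{-3/2}\big).
\]
We square the first bound and apply (\ref{eq:tilt}) to the common part. Since $d_i\le C(T-i+1)$, the $\Pro_\circ$-probability for the pair is at most $C(1+s)^3e^{3\theta s}2^{i-2T}e^{-\theta y}\alpha_i$, where
\[
\alpha_i=\min\big(1,(1+y)i^{-3/2}\big)\ \text{ for }i\le T/2,\qquad \alpha_i=(1+y)(T-i+1)^{-2}\ \text{ for }i>T/2 .
\]
By Lemma~\ref{le:transfer}, $\Pro(G_t^s\cap G_{t'}^s)\le C_s2^{i-2T}e^{-\theta y}\alpha_i$. At most $C2^{2T-i}$ pairs have branching depth $i$. The $\alpha_i$'s with $i\le T/2$ sum to at most $C(1+y)^{2/3}$. Those with $T/2<i\le T-\lfloor u\rfloor$ sum to at most $C(1+y)/(1+u)$. This proves (\ref{eq:pairs}).

\medskip\noindent\emph{Step 4: reduction to small blocks.} Fix integers $K,L\ge1$, put $j=T-K$, and let $y\in[Y,Y+1]$. We send $r$, $Y$, $K$ and $L$ to infinity, in that order. A term is \emph{negligible} if its ratio to $\phi(y)$ vanishes in this iterated limit, uniformly in $y$ and $J$. For a block $B$ of depth $j$, let $N_B$ be the event that some leaf $t$ of $B$ satisfies
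\[
\min_{i\le T}D_i(t)\ge-L,\qquad D_j(t)\ge K^{1/4},\qquad\Lambda(t)>x .
\]
We claim that
\begin{equation}\label{eq:blocks}
\Pro\Big(\sup_JX_r>x\Big)-\sum_{B\subset J}\Pro(N_B)\quad\text{is negligible.}
\end{equation}
The union of these $N_B$'s is contained in $\{\sup_JX_r>x\}$. The difference of the two events has negligible probability, by (\ref{eq:barrier}), by (\ref{eq:low}), and by (\ref{eq:one}) applied to the $O(2^K)$ leaves near the ends of $J$.

It remains to bound $\sum_BI(N_B)-I(\bigcup_BN_B)$. This is at most the number of leaves $t$ within distance $2^{K/2}$ of an end of their block for which $G_t^L$ occurs, plus the number of ordered pairs with $|t-t'|\ge2^{K/2}$ for which $G_t^L\cap G_{t'}^L$ occurs. Both numbers have negligible expectation, by (\ref{eq:one}) and (\ref{eq:pairs}). This proves (\ref{eq:blocks}).

\medskip\noindent\emph{Step 5: one small block.} Fix $B$, and consider only the intervals that meet it. Call a site \emph{far} if its distance from $B$ is at least $2^K$. Replace the intervals of the far sites by a Poisson process with the same mean measure, and write $\Pro'$ for the new law. Lemma~\ref{le:compare} $ii.)$ applies with $\epsilon\le C2^{-K}$, with $f=I(N_B)$, and with $g=\sum_{t\in B}\sum_se^{-4\theta s}I(G_t^{L+s})$. By (\ref{eq:one}),
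\begin{equation}\label{eq:poissonize}
\Pro'(N_B)\le C_L2^K\phi(y)/r,\qquad|\Pro(N_B)-\Pro'(N_B)|\le C_L\phi(y)/r .
\end{equation}
There are $wr2^{-K}+O(1)$ blocks, so the total error is negligible.

An interval that contains $3B$ comes from a far site. So, under $\Pro'$, these intervals are independent of the collection $\Xi$ of the remaining intervals that meet $B$. The former determine $D_0,\dots,D_j$, which are common to all leaves of $B$. For such a leaf and for $i\ge j$,
\[
D_i(t)=D_j+\vb(i-j)-\big(S_i(t)-S_j(t)\big),\qquad\Lambda(t)-x=\big(\Lambda(t)-S_j(t)\big)-D_j-\vb K,
\]
and both $S_i(t)-S_j(t)$ and $\Lambda(t)-S_j(t)$ are functions of $\Xi$. Hence
\begin{equation}\label{eq:factor}
\Pro'(N_B)=\sum_{z\in x-\vb K+\Z,\ z\ge K^{1/4}}\Pro'(F_z)\,f_r(z),\qquad F_z=\Big\{\min_{i\le j}D_i\ge-L,\ D_j=z\Big\}.
\end{equation}
Here $f_r(z)$ is the probability of an event for $\Xi$ that depends only on $z$, $K$ and $L$.

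Translate $B$ to the origin. Then $\Xi$ is made up of the intervals of $O(2^K)$ sites, and of a Poisson process whose total mass is at most $C_K$ by (\ref{eq:window}). As $r\to\infty$, its law converges in total variation, to the same limit in both systems. So $f_r$ converges uniformly to a function $f_\infty$. The event defining $f_r(z)$ requires $\Xi$ to have more than $z+\vb K-1$ intervals, so $f_r(z)\le C_Ke^{-2\theta z}$.

We next evaluate $\Pro'(F_z)$. Mark the intervals containing $3B$ by sign and least depth, as in Lemma~\ref{le:transfer}. The marks form a Poisson process of intensity $\mu+\nu$, where $\mu$ is the intensity for the first $j$ steps of the ideal walk, and $\|\nu\|\le C$ by (\ref{eq:rates}). Apply (\ref{eq:expand}) to $I(F_z)$. Suppose that $m$ marks with signs $\sigma_1,\dots,\sigma_m$ are added to the ideal walk. Then $F_z$ lies between the two events
\[
\Big\{\min_{i\le j}D_i\ge-L\pm m,\ D_j=z+\sigma_1+\dots+\sigma_m\Big\}
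\]
for the walk without those marks. By (\ref{eq:tilt}) and Lemma~\ref{le:ballot}, its probability equals
\[
e^{\theta(\sigma_1+\dots+\sigma_m)}\,2^{-j}e^{\theta(z+d-y)}\,\kappa\,yz\,T^{-3/2}
\]
times a factor that is at most $C_L(1+m)^2$. For fixed $m$ and $L$, this factor tends to one as $r$, $Y$ and $K$ tend to infinity in turn. The convergence is uniform for $K^{1/4}\le z\le z_1$, whatever bound $z_1$ is fixed before $r\to\infty$. Summing over $m$, we get
\[
\Pro'(F_z)=(1+o(1))\exp\Big(\int(e^{\theta\sigma}-1)\,d\nu\Big)\,2^{-j}e^{\theta(z+d-y)}\,\kappa\,yz\,T^{-3/2}
\]
in the same sense. With $C_L$ in place of $1+o(1)$, this is an upper bound for all $z\ge1$.

By (\ref{eq:total}), the integral equals $\psi(\theta)(\log r-j\log2)$ plus a term that converges as $r\to\infty$. Also,
\[
\theta d=(1+\psi(\theta))(T\log2-\log r)+\tfrac32\log\log r .
\]
The dependence on the fractional part of $\log_2r$ therefore cancels, and
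\[
\Pro'(F_z)=(1+o(1))\,\kappa_K\,yz\,e^{\theta(z-y)}/r
\]
for a constant $\kappa_K>0$. Define the bounded function of period one
\[
\varpi_{K,L}(x)=\kappa_K2^{-K}\sum_{z\in x-\vb K+\Z,\ z\ge K^{1/4}}z\,e^{\theta z}f_\infty(z).
\]
Substitute the estimate for $\Pro'(F_z)$ into (\ref{eq:factor}). The terms with $z>z_1$ are controlled by the bound on $f_r$. The relative error $o(1)$ has a negligible effect, by the first bound in (\ref{eq:poissonize}). With (\ref{eq:blocks}), we conclude that
\begin{equation}\label{eq:approx}
\Pro\Big(\sup_JX_r>x\Big)-w\,ye^{-\theta y}\,\varpi_{K,L}(x)\quad\text{is negligible.}
\end{equation}

\medskip\noindent\emph{Step 6: the function $h$.} For a bounded function $\varpi$ of period one, put
\[
e_w(\varpi)=\limsup_{Y\to\infty}\limsup_{r\to\infty}\ \sup_J\sup_{Y\le y\le Y+1}\Big|\frac{\Pro(\sup_JX_r>m_r+y)}{w\,ye^{-\theta y}}-\varpi(m_r+y)\Big| .
\]
Since $m_r+y$ runs through a full period,
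\[
|e_w(\varpi)-e_w(\varpi')|\le\|\varpi-\varpi'\|_\infty\le e_w(\varpi)+e_w(\varpi').
\]
By (\ref{eq:approx}), $\lim_L\limsup_Ke_w(\varpi_{K,L})=0$. By completeness, there is a $\varpi$ with $e_w(\varpi)=0$, and it satisfies $\lim_L\limsup_K\|\varpi_{K,L}-\varpi\|_\infty=0$. The $\varpi_{K,L}$'s depend neither on $w$ nor on the system, so neither does $\varpi$.

Apply the second moment inequality to the number of leaves inside $J$ for which $G_t^{s_0}$ occurs. By (\ref{eq:lower}), (\ref{eq:one}), and (\ref{eq:pairs}) with $u=0$, we get $\Pro(\sup_JX_r>x-s_0)\ge c\phi(y)$ for large $r$. Hence $\inf\varpi>0$, and part $ii.)$ holds with $h(x)=\varpi(x)e^{-\theta x}$.

Finally, let $x<x'$, and choose an integer $N$ with $x+N-m_r\in[Y,Y+1)$. The probability of exceeding $x+N$ is at least that of exceeding $x'+N$. Letting $r\to\infty$ and then $Y\to\infty$ gives $h(x)\ge h(x')$. \qed

\subsection{Proof of Proposition~\ref{pr:Z}}

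Stretch time by $r=2^k$. Then $\omega_k$ becomes the signed count of a Poisson system of intervals with lengths in $(1,r]$. This system satisfies (\ref{eq:window}). It also satisfies (\ref{eq:rates}), because now $\lambda_r^+(\ell)=a(\log(r/\ell)-1+\ell/r)$ for $1\le\ell\le r$, and likewise for $\lambda_r^-$. So Lemma~\ref{le:transfer} holds for it, by part $i.)$ of Lemma~\ref{le:compare} alone. Steps~1 and~2 then give
\[
\Pro\Big(\sup_{[0,1]}\omega_k>m_{2^k}+y\Big)\le C\phi(y).
\]
With $y=\frac5{4\theta}\log k$, the right-hand side is summable in $k$. By the Borel--Cantelli lemma and stationarity, $U_k\ge\frac1{4\theta}\log k-C$ on each compact set for all large $k$, a.s. This is the first claim.

We now use the truncation of \citet{BK04}. For fixed $t$, $(\omega_k(t):k\ge0)$ is the ideal walk. Let $J$ be a bounded interval and let $s\ge0$. By (\ref{eq:tilt}) and (\ref{eq:V}),
\[
\int_J2^k\,V(s+U_k(t))\,e^{-\theta U_k(t)}\,I\Big(\min_{i\le k}U_i(t)\ge-s\Big)\,dt
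\]
is a nonnegative martingale, so it converges a.s. Almost surely, there is an integer $s$ for which the indicator equals one for all $k$ and all $t\in J$. Moreover $V(s+U_k)/U_k\to1$ uniformly on $J$. So $Z_k(J)$ converges a.s.\ to a finite limit. This holds simultaneously for all $J$ with rational endpoints, and $Z_k$ is eventually nonnegative on each compact set. Vague convergence follows.

The measure $Z$ is stationary and has only countably many atoms. By Fubini's theorem, $\Pro(Z(\{t\})>0)=0$ for every $t$. \qed

\subsection{Proof of Theorem~\ref{th:max}}

We will use the following construction, for $r=n2^{-k}$. Let $(\xi_j')$ be iid with the law of $\xi_0$ given $|\xi_0|\le r$, and let $X_r'$ be the resulting conditioned system. Independently, declare each site \emph{long} with probability $\Pro(|\xi_0|>r)$. At long sites, draw $\xi_j$ from the law of $\xi_0$ given $|\xi_0|>r$. At the other sites, put $\xi_j=\xi_j'$. By (\ref{eq:rep}),
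\begin{equation}\label{eq:split}
A(nt)-nt+R_n=X_r'(nt)+\Gamma_n(t)-\sum_{j\text{ long}}g_j'(nt),
\end{equation}
where $g_j'$ is built from $\xi_j'$, and
\[
\Gamma_n(t)=\sum_{r<|\xi_j|\le n}g_j(nt)+\sum_{|\xi_j|>n}\big(g_j(nt)-g_j(0-)\big).
\]
The process $\Gamma_n$ is independent of $X_r'$.

\medskip\noindent\emph{Step 1: the upper tail.} In this step only, take $r=2^kn$ with $k\ge0$. By (\ref{eq:rep}), $A(t)-t+R_n$ exceeds $X_r(t)$ on $[0,r]$ by at most $|R_r-R_n|$, plus the number of intervals longer than $r$ with an endpoint in $[0,r]$. This excess is bounded by a sum of independent indicators with mean at most $C(1+k)$. Also $m_r\le m_n+Ck$. By Proposition~\ref{pr:tail} $i.)$ and Chernoff's bound,
\[
\Pro\Big(R_n+\sup_{t\le2^kn}(A(t)-t)>m_n+C(1+k)+y\Big)\le Ce^{-cy}
\]
for all real $y$. If $\beta>0$, summing over the ranges $2^{k-1}n\le t\le2^kn$ gives
\begin{equation}\label{eq:far}
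\Pro\Big(R_n+\sup_{t\ge2^{k_0}n}(A(t)-t-\beta t/n)>m_n+y\Big)\le Ce^{-cy}\sum_{k>k_0}e^{Ck-c\beta2^{k}} .
\end{equation}
These two bounds give the upper tail in $i.)$.

\medskip\noindent\emph{Step 2: the lower tail.} We may assume that $\tau_i<\infty$. At a fixed $t\le\tau_in$, the rv $|A(t)-t+R_n|$ is at most one plus a sum of independent indicators with mean $O(\log n)$. So $\Pro(M_{n,i}<m_n-y)\le n^Ce^{-y}$. This suffices when $y\ge C_1\log n$, for a suitable $C_1$.

For smaller $y$, take $k=\lfloor\delta y\rfloor$ and $r=n2^{-k}$, with $\delta>0$ small enough that $r\ge\sqrt n$. The interval $[\tau_{i-1}n,\tau_in)$ contains at least $c2^k-1$ intervals of length $r$ that are more than $2r$ apart. The restrictions of $X_r'$ to them are independent. By Proposition~\ref{pr:tail} $ii.)$, each restriction exceeds $m_r$ with probability at least $c$. So, outside an event of probability $C\exp(-c2^k)$, there is a point $t^*$, determined by $(\xi_j')$, with $X_r'(nt^*)>m_r\ge m_n-Ck$.

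Given $(\xi_j')$, the last two terms of (\ref{eq:split}) at $t^*$ form a sum of independent terms, one for each site, each bounded by $2$ in absolute value. The expected number of nonzero terms is at most $C(1+k)$. Here we use that at most $2r+1$ of the $g_j'(nt^*)$ are nonzero, and that a site is long with probability at most $C/r$. So this sum is below $-y/2$ with probability at most $e^{C(1+k)-y/2}$. Taking $\delta$ small completes the proof of $i.)$.

\medskip\noindent\emph{Step 3: conditioning on the long intervals.} In Steps 3 to 5, suppose that $\tau=\tau_q<\infty$, and that the levels $x_i=x_{n,i}$ stay within a bounded distance of $m_n$. For $t\in[\tau_{i-1},\tau_i)$, put
\[
x_n(t)=x_{n,i}+\beta t,\qquad f_n(t)=e^{\theta m_n}h(x_n(t)).
\]
The $f_n$'s are uniformly bounded, and are monotone on each of these intervals. By Helly's theorem, every subsequence has a further subsequence along which $f_n$ converges pointwise to some $f$. It suffices to show that, along such a subsequence,
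\begin{equation}\label{eq:goal}
\Pro\big(A(nt)-nt+R_n\le x_n(t),\ 0\le t<\tau\big)\to\e\exp\Big(-\int_0^\tau f\,d\cZ\Big).
\end{equation}

Fix $k$ and put $r=n2^{-k}$. We first discard the last term of (\ref{eq:split}). The number of long sites within distance $r$ of $[0,\tau n]$ is tight, and these sites are independent of $(\xi_j')$. So, with probability as close to one as we wish, that term is bounded, and vanishes outside bounded neighborhoods of those sites. On each such neighborhood, $X_r'=(a-b)\log n+O_\Pro(\sqrt{\log n})$, by Chebyshev's inequality and (\ref{eq:window}). The supremum of $|\Gamma_n|$ on $[0,\tau]$ is tight, and $v>a-b$. Discarding the term therefore changes the probability in (\ref{eq:goal}) by $o(1)$.

Let $w=\tau/l$ for a positive integer $l$, and cut $[0,\tau)$ into \emph{windows} $J_j$ of length $w2^{-k}$. On each window, replace the threshold $x_n-\Gamma_n$ for $X_r'$ by the constant $\inf x_n-\max\Gamma_n$, or by the constant $\sup x_n-\min\Gamma_n$. The first choice gives a lower bound for the probability, and the second gives an upper bound. We treat the two together.

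On $[0,\tau]$, the process $\Gamma_n$ depends only on the long intervals with an endpoint in $[-n,(\tau+1)n]$. Rescale these by $1/n$. By the Poisson limit theorem and the tail asymptotics of $\xi_0$, they converge in law to the corresponding intervals of $\cP$, of which there are finitely many. So the maxima and minima of $\Gamma_n$ over the windows converge jointly in law to those of $\Gamma=\omega_k+\zeta$. They are integer-valued, so the convergence is in total variation. We may therefore replace $\Gamma_n$ by $\Gamma$, with $\cP$ independent of $X_r'$.

\medskip\noindent\emph{Step 4: Poisson approximation.} Condition on $\cP$. The threshold on $J_j$ has the form $\tilde x_{n,j}-\Gamma(t_j)$, where $t_j\in J_j$ and $\tilde x_{n,j}$ is the infimum or the supremum of $x_n$ on $J_j$. Let $E_j$ be the event that $X_r'$ exceeds it somewhere on $nJ_j$, and put $p_j=\Pro(E_j\mid\cP)$.

As $n\to\infty$, $m_n-m_r\to\vb k$. The threshold is therefore $m_r+U_k(t_j)+O(1)$, where the $O(1)$ may depend on $\zeta$ but not on $j$ or $k$. Recall that $\Gamma$ is integer-valued. Propositions~\ref{pr:Z} and~\ref{pr:tail} now give
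\begin{equation}\label{eq:pj}
p_j=(1+o(1))\,w\,U_k(t_j)e^{-\theta U_k(t_j)}\,e^{\theta\zeta(t_j)}\,e^{\theta m_n}h(\tilde x_{n,j}).
\end{equation}
Here and in Step~5, $o(1)$ refers to $n\to\infty$ followed by $k\to\infty$, with $w$ fixed. It holds a.s., and uniformly in $j$. In particular, $\max_jp_j=o(1)$.

Call two windows neighbors if their distance is at most $2\cdot2^{-k}$. Each window has a number of neighbors that is bounded in terms of $w$, and $E_j$ is independent of the family of events for its non-neighbors. For distinct neighbors,
\[
\Pro(E_j\cap E_{j'}\mid\cP)=o(1)\max(p_j,p_{j'}).
\]
To see this, take the run of consecutive windows from $J_j$ to $J_{j'}$, and give all of them the lower of the two thresholds. The probability that two of them are exceeded is at most the sum of their probabilities less the probability of the union. By Proposition~\ref{pr:tail} $ii.)$, the sum and the union have the same asymptotics, because those asymptotics are linear in the length of the interval.

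We apply Theorem~1 of \citet{AGG89}. For events with this dependence structure, it bounds the distance between the probability that none occurs and $\exp(-\sum_jp_j)$ by the sum, over ordered pairs of neighbors, of $p_jp_{j'}+I(j\ne j')\Pro(E_j\cap E_{j'}\mid\cP)$. Thus
\begin{equation}\label{eq:stein}
\Big|\Pro(\text{no }E_j\text{ occurs}\mid\cP)-e^{-\sum_jp_j}\Big|\le o(1)\sum_jp_j .
\end{equation}

\medskip\noindent\emph{Step 5: the Poisson parameter.} Let $\mathcal B_k$ be the set of points of $[0,\tau]$ that are endpoints of intervals of $\cP$ longer than $2^{-k}$. Put
\[
Q_k=\sum_{u\in\mathcal B_k}\Big(U_k(u-)^+e^{-\theta U_k(u-)}+U_k(u+)^+e^{-\theta U_k(u+)}\Big).
\]
We claim that $(Q_k)$ is tight. Let $\Omega_s$ be the event that $U_i\ge-s$ on $[-1,\tau+1]$ for all $i$. By Proposition~\ref{pr:Z}, $\Pro(\Omega_s)\to1$ as $s\to\infty$. The points of $\mathcal B_k$ have intensity $2(a+b)2^k$, and adding one interval to $\cP$ changes each $U_i$ by at most one. So the Mecke formula \citep{LP17}, (\ref{eq:tilt}) and (\ref{eq:V}) give
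\[
\e[Q_k;\Omega_s]\le C\,\e_\Q\Big[U_k+s+2;\ \min_{i\le k}U_i\ge-s-1\Big]\le CV(s+1),
\]
which proves the claim.

If a window meets $\mathcal B_k$, then every value of $U_k$ on it is a one-sided limit at a point of $\mathcal B_k$ in that window. Such windows therefore contribute at most $C_\zeta wQ_k$ to $\sum_jp_j$ and to $Z_k([0,\tau])$. Here $C_\zeta$ depends on $\sup_{[0,\tau]}|\zeta|$, but not on $k$ or $w$.

On any other window, $U_k$ and $\zeta$ are constant, and $wU_k(t_j)e^{-\theta U_k(t_j)}=Z_k(J_j)$. The factor $e^{\theta m_n}h(\tilde x_{n,j})$ is bounded. Unless the closure of $J_j$ contains some $\tau_i$, it converges to the value of $f$ at an endpoint of $J_j$. Almost surely, $Z$ gives no mass to the $\tau_i$'s or to the countably many discontinuities of $f$. It also gives no mass to the jumps of $\zeta$, since $\zeta$ is independent of $Z$. So (\ref{eq:pj}) and the convergence of $Z_k$ yield
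\[
\Big|\sum_jp_j-\int_0^\tau f\,d\cZ\Big|\le o(1)+C_\zeta wQ_k .
\]
Combine this with (\ref{eq:stein}) and take expectations. Letting $n\to\infty$, then $k\to\infty$, and then $w\to0$ proves (\ref{eq:goal}).

\medskip\noindent\emph{Step 6: conclusion.} We have proved $ii.)$ when $\tau_q<\infty$ and the $x_i-m_n$ are bounded. Write $Y_i$ for the integral in $iii.)$, and recall that $ce^{-\theta x}\le h(x)\le Ce^{-\theta x}$. Take $x_i=m_n-y$, put the other levels at $m_n+y'$, and let $n\to\infty$ and then $y'\to\infty$. By $i.)$,
\[
\e\exp(-Ce^{\theta y}Y_i)\le Ce^{-cy},
\]
so $Y_i>0$ a.s. This implies positivity for an unbounded interval as well. If $\beta>0$, the upper tail in $i.)$ for the interval $[0,\infty)$ gives
\[
\e\exp\Big(-ce^{-\theta y}\int_0^\tau e^{-\theta\beta t}\cZ(dt)\Big)\ge1-Ce^{-cy}
\]
for every finite $\tau$, with constants that do not depend on $\tau$. So $\int_0^\infty e^{-\theta\beta t}\cZ(dt)<\infty$ a.s. This proves $iii.)$.

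Now let $\tau_q=\infty$, with the $x_i-m_n$ still bounded. Replace $\tau_q$ by $2^{k_0}$. By (\ref{eq:far}) and $iii.)$, both terms in $ii.)$ change by amounts that vanish as $k_0\to\infty$, uniformly in large $n$. So $ii.)$ holds in this case too.

Finally, for arbitrary levels, replace each $x_i$ by the nearest point of $[m_n-y,m_n+y]$. By $i.)$ and $iii.)$, both terms in $ii.)$ change by amounts that vanish as $y\to\infty$, uniformly in the levels and in large $n$. This gives the stated uniformity. \qed

\subsection{Proof of Theorem~\ref{th:queue}}

We have $1/\rho=1+1/n$. So $W_\rho+R_n$ is the rv $M_{n,1}$ of Theorem~\ref{th:max}, with $q=1$, $\beta=1$ and $\tau_1=\infty$. This proves $i.)$.

The rv $R_n$ is a sum of independent signed indicators. As in (\ref{eq:total}),
\begin{equation}\label{eq:R}
\e R_n=(a-b)\log n+c_0+o(1),\qquad \mathrm{Var}\,R_n=(a+b)\log n+O(1)
\end{equation}
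for some $c_0\in\R$. The Lindeberg--Feller theorem therefore applies to $R_n$. By $i.)$,
\[
W_\rho-\gamma\log n=-(R_n-\e R_n)+O_\Pro(\log\log n),
\]
which proves $ii.)$.

For real $m$, put
\[
F_m(x)=\e\exp\Big(-e^{\theta m}\int_0^\infty h(x+t)\,\cZ(dt)\Big).
\]
By Theorem~\ref{th:max} $iii.)$, and because $\cZ$ has no fixed atoms, $F_m$ is a continuous distribution function. It satisfies $F_{m+1}(x+1)=F_m(x)$, and it is continuous in $m$ for each $x$.

Since $h(x)e^{\theta x}$ is bounded away from $0$ and $\infty$, there is a $C_2$ with $F_m(m+y)\le F_{m'}(m'+y+C_2)$ for all $m$, $m'$ and $y$. Compare $F_m$ in both directions with $F_{m_n}$, and let $n\to\infty$. Theorem~\ref{th:max} $i.)$ and $ii.)$ then give
\[
F_m(m-y)+1-F_m(m+y)\le Ce^{-cy}
\]
for all $m$ and all $y\ge0$. It follows that the mean of $F_m$ is $m+\Psi_0(m)$, where $\Psi_0$ is continuous and $\Psi_0(m+1)=\Psi_0(m)$.

The law of $W_\rho+R_n$ obeys the same tail bound around $m_n$. By $i.)$ and dominated convergence,
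\[
\e(W_\rho+R_n)-m_n-\Psi_0(m_n)=\int_\R\big(F_{m_n}(x)-\Pro(W_\rho+R_n\le x)\big)\,dx\to0 .
\]
With (\ref{eq:R}), this proves $iii.)$ for $\Psi=\Psi_0-c_0$. \qed

\end{document}
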